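# Perfectly Deniable and Hidable Communication over Multipath Networks: Exact Second-Order Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice may wish to send a covert message to Bob over noiseless parallel links with finite alphabets, while an eavesdropper Willie taps one set of links from a given family. For i.i.d. innocent traffic, Kadhe, Jaggi, Bakshi and Sprintson found the capacities at which this can be done almost deniably, and almost deniably and hidably. We require *perfect* deniability and hidability, and determine both optimal message lengths up to $o(\sqrt n)$ at block-length $n$, for every error probability in $(0,1)$. The tapped sets may overlap arbitrarily. The only assumption on the i.i.d. traffic is that the hidable capacity is positive, without which perfectly deniable communication is impossible. The second-order term is the best quantile of an explicit function over all laws with prescribed Gaussian projections. On some networks it is positive for every error probability, so that the capacity itself is an achievable rate. Under the analogous positivity assumption, we also find both first-order capacities for stationary ergodic innocent traffic.

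## I. Introduction

A person under surveillance may need to conceal that she is sending a message at all. If she uses several channels in her ordinary life, and the observer can watch only some of them, she can place the message in the way the channels depend on one another. Each part that might be watched then looks ordinary, while a recipient who sees everything can read the message.

Kadhe *et al.* [1] modeled this situation by a *multipath network*. Bob must detect that Alice is active and decode her message (reliability). Willie must be unable to detect her activity (deniability) and, optionally, must learn nothing about the message (hidability). The scheme in [1] takes the maximum-entropy distribution $p^*$ that has the innocent marginals, and randomly bins its typical set. Willie's advantage then tends to zero at all rates below capacity.

Three questions remain. Can Willie's advantage be exactly zero? How does the best rate at block-length $n$ approach the capacity? What happens when the innocent traffic has memory, a case that [1] leaves to future work?

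**Our contributions** are as follows. First, for i.i.d. traffic with positive hidable capacity, we prove that the largest number $N$ of messages at error probability $\epsilon$ satisfies
$$\log N=nC+\sqrt n\,L(\epsilon)+o(\sqrt n),$$
where $C$ is the corresponding capacity of [1]. This holds under perfect deniability (Theorem 1), and under perfect deniability and hidability (Theorem 2). In particular, perfect security costs no rate, and a strong converse holds.

Second, we show that imitating i.i.d. samples from $p^*$ is in general not second-order optimal. Willie can test the fluctuations of the empirical distribution on his own links, but Alice chooses how the fluctuations on different sets are coupled. Sometimes she can make them cancel. Under a nondegeneracy condition, a finite semidefinite feasibility problem decides whether the capacity itself is achievable with vanishing error (Corollary 1).

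Finally, we obtain both capacities, again with perfect security, for stationary ergodic traffic that satisfies the analogous positivity assumption (Theorem 3).

## II. Related Work

*Stealth and covertness:* Hou and Kramer [2] studied stealth together with secrecy on wiretap channels. Song *et al.* [3] gave achievable stealthy rates for multipath networks with a jammer. Like [1], these works concern first-order rates under approximate security.

*Second-order rates:* Yang, Schaefer and Poor [4] found the second-order secrecy rate of semi-deterministic wiretap channels, with one eavesdropper, positive leakage and no deniability constraint. Second-order terms for covert communication in the square-root regime appear in [5], [6].

*Perfect security:* Yu and Tan [7] studied perfect stealth and secrecy for a single wiretap channel. Rassouli, Rosas and Gündüz [8] used linear programming to disclose data that are exactly independent of each of several variables. Our Lemma 2 rests on the classical fact that a vertex of an assignment polytope has few fractional entries, as used in [9].

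*Laws with given marginals:* Extremal quantiles of a sum of two variables were found by Makarov and by Rüschendorf [10]. Couplings with constant sum are the subject of joint mixability [11]. We use these ideas to evaluate $L(\epsilon)$ in examples. Transport with overlapping marginals is studied in [12].

*Yu's work [13]:* This is the closest to ours in method. Yu reduces Strassen's transport problem for two product distributions to a coupling of types, and obtains a Gaussian transport problem in the central limit regime. We take over this reduction. There are two main differences.

- We must turn a coupling of types into a code that is exactly secure against every tapped set at once.
- We have many marginals, and they overlap. With two disjoint marginals, any leftover mass can be coupled independently. With overlapping ones, the leftover marginals need not have a joint law. We restore exactness by a duality argument that uses the Ehrenpreis–Malgrange–Palamodov theorem [14].

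## III. Problem Formulation

### A. Notational Conventions

Logarithms are to base 2. Entropy, divergence and total variation distance are written $H$, $D(\cdot\|\cdot)$ and $\mathbb V$. The set of length-$n$ sequences of type $Q$ is $\mathcal T_Q$. We use the standard facts that there are at most $(n+1)^{|\mathcal X|}$ types on an alphabet $\mathcal X$, and that $\log|\mathcal T_Q|=nH(Q)+O(\log n)$. The $\epsilon$-quantile of the standard normal law is $z_\epsilon$. A random term is $o_P(a_n)$ if its ratio to $a_n$ tends to zero in probability.

### B. Problem Statement

The model is that of [1]. There are finitely many noiseless links, each with a finite alphabet, and $\mathcal X$ is the product of these alphabets. Bob sees all the links. Willie sees one set $W$ from a nonempty family $\mathfrak W$. A subscript $W$ denotes restriction, or marginalization, to $W$. There is no shared secret.

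An innocent Alice ($T=0$) sends $\mathbf X\sim p^n$, for a given distribution $p$ on $\mathcal X$. An active Alice ($T=1$) has a uniform message $M\in\{1,\dots,N\}$ and sends $\mathbf X\sim P_M$. Her *induced distribution* is $\hat P=\frac1N\sum_mP_m$. Bob computes estimates $\hat T(\mathbf X)$ and $\hat M(\mathbf X)$.

**Definition 1 (Reliability).** The error probability of a scheme is
$$P_e=\Pr(\hat T=1\mid T=0)+\Pr(\hat T=0\mid T=1)+\Pr(\hat M\ne M\mid T=1).$$

**Definition 2 (Deniability).** A scheme is $(1-\epsilon_d)$-deniable if $\mathbb V(\hat P_W,p_W^n)\le\epsilon_d$ for all $W\in\mathfrak W$. It is *perfectly deniable* if $\epsilon_d=0$.

**Definition 3 (Hidability).** A scheme is $(1-\epsilon_h)$-hidable if $|P_{m,W}(\mathbf y)-\hat P_W(\mathbf y)|\le\epsilon_h\hat P_W(\mathbf y)$ for all $m$, $\mathbf y$ and $W\in\mathfrak W$. It is *perfectly hidable* if $\epsilon_h=0$.

By Bayes' rule, Definition 3 is the hidability condition of [1].

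Let $\mathcal P$ be the set of distributions $q$ with $q_W=p_W$ for all $W\in\mathfrak W$. Let $p^*$ be its unique entropy maximizer, and let $S$ be the support of $p^*$. Every $q\in\mathcal P$ is supported in $S$, since otherwise mixing a little of $q$ into $p^*$ would increase the entropy. The capacity formulas of [1] are
$$C_d=H(p^*),\qquad C_{h,d}=H(p^*)-\max_{W\in\mathfrak W}H(p_W).$$
We write $\mathfrak W^*$ for the family of sets attaining this maximum.

*Toy Example:* Two links each carry Bernoulli$(1/4)$ innocent bits, and Willie taps one of them. Then $C_d\approx1.623$. At error probability $0.01$, a scheme whose types imitate those of $(p^*)^n$ sends at most about $nC_d-2.26\sqrt n$ bits. The best perfectly deniable scheme sends about $nC_d+0.017\sqrt n$ bits (Appendix A).

## IV. Deniable Encoders

### A. Main Result for Deniable Communication

We first describe the fluctuations of types. They lie in the Euclidean space
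$$V=\Big\{g\in\mathbb R^S:\sum_ag(a)=0\Big\},\qquad |g|^2=\sum_a\frac{g(a)^2}{p^*(a)}.$$
Let $\gamma$ denote the standard Gaussian law on $V$, and also its density. It is the limit law of $\sqrt n(Q-p^*)$ when $Q$ is the type of a sample from $(p^*)^n$.

Put $K_W=\{g\in V:g_W=0\}$ and $K=\bigcap_WK_W$. The orthogonal projection onto $K_W^\perp$ is
$$(\Pi_Wg)(a)=p^*(a)\,g_W(a_W)/p_W(a_W).$$
The fluctuation laws that look innocent to Willie form the set
$$\Gamma=\{\text{probability laws }\nu\text{ on }V:\ \Pi_Wg\text{ has the same law under }\nu\text{ and }\gamma,\ \forall W\in\mathfrak W\}.$$

Define the linear forms
$$\ell(g)=\sum_ag(a)\log\frac1{p^*(a)},\qquad \ell_W(g)=\sum_ag(a)\log\frac{p_W(a_W)}{p^*(a)},$$
and set $\Phi_d=\ell$ and $\Phi_{h,d}=\min_{W\in\mathfrak W^*}\ell_W$. When a statement applies to both subscripts, $d$ and $h,d$, we omit the subscript. Let
$$L(\epsilon)=\sup\{s:\ \nu(\Phi\ge s)\ge1-\epsilon\text{ for some }\nu\in\Gamma\}.\tag{1}$$
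Optimality of $p^*$ implies that $\ell$, and hence every $\ell_W$, vanishes on $K$. Since $\max_W|\Pi_Wg|$ is a norm on $K^\perp$, the number $L(\epsilon)$ is finite for $0<\epsilon<1$.

**Theorem 1.** *Assume $C_{h,d}>0$ and $0<\epsilon<1$. The largest number $N_d(n,\epsilon)$ of messages in a perfectly deniable scheme with $P_e\le\epsilon$ satisfies*
$$\log N_d(n,\epsilon)=nC_d+\sqrt n\,L_d(\epsilon)+o(\sqrt n).$$
*The expansion is unchanged if we allow $\epsilon_d\le1/\log^2n$. When $S=\mathcal X$, it is unchanged for any sequence $\epsilon_d\to0$.*

*Remark 1.* The assumption is necessary. If $C_{h,d}=0$, then for some $W$ the restriction $a_W$ determines $a\in S$. Every letter of a perfectly deniable codeword has its law in $\mathcal P$, and so lies in $S$. Hence $\hat P=p^n$ and $P_e\ge1$.

The proofs use the quantities
$$r_d(Q)=\log|\mathcal T_Q|,\qquad r_{h,d}(Q)=\log\frac{|\mathcal T_Q|}{\sum_W|\mathcal T_{Q_W}|}.$$
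For a type $Q$ on $S$, with $G=\sqrt n(Q-p^*)$, we have
$$\begin{aligned}
\log|\mathcal T_Q|&=nC_d+\sqrt n\,\ell(G)-nD(Q\|p^*)+O(\log n),\\
\log\frac{|\mathcal T_Q|}{|\mathcal T_{Q_W}|}&=n(C_d-H(p_W))+\sqrt n\,\ell_W(G)-nD(Q\|p^*)+nD(Q_W\|p_W)+O(\log n).
\end{aligned}\tag{2}$$
The $\chi^2$ bound on divergence gives $nD(Q\|p^*)\le|G|^2\log e$ and $nD(Q_W\|p_W)\le|\Pi_WG|^2\log e$.

### B. Converse

Deniability constrains the type of the codeword as follows. All lemmas are proved in Appendix B.

**Lemma 1.** *Consider a sequence of schemes with $\epsilon_d$ as allowed in Theorem 1, and let $Q$ be the type of $\mathbf X\sim\hat P$. There is a tight sequence of random vectors $G_n\in V$, all of whose limit laws lie in $\Gamma$, such that for both subscripts*
$$r(Q)\le nC+\sqrt n\,\Phi(G_n)+o_P(\sqrt n).$$

Suppose Alice is active. For every fixed type $Q$,
$$\Pr(\hat M=M,\ \mathbf X\in\mathcal T_Q)=\frac1N\sum_{\mathbf x\in\mathcal T_Q}P_{\hat M(\mathbf x)}(\mathbf x)\le\frac{2^{r_d(Q)}}N.\tag{3}$$
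The types with $r_d(Q)<\log N-(|\mathcal X|+1)\log(n+1)$ therefore contribute at most $1/(n+1)$ to the probability of correct decoding. If $P_e\le\epsilon$, it follows that
$$\Pr\big(r_d(Q)\ge\log N-(|\mathcal X|+1)\log(n+1)\big)\ge1-\epsilon-o(1).$$

Now suppose $\log N\ge nC_d+s\sqrt n$ along a subsequence. Pass to a further subsequence on which $G_n$ converges in law to some $\nu\in\Gamma$. For every $\eta>0$, Lemma 1 gives $\Pr(\Phi_d(G_n)\ge s-\eta)\ge1-\epsilon-o(1)$. The set $\{\Phi_d\ge s-\eta\}$ is closed, so its $\nu$-measure is at least $1-\epsilon$. Hence $s\le L_d(\epsilon)$.

### C. Achievability

Alice will first draw a type, and then encode within its type class. The second step uses an exact substitute for random binning.

**Lemma 2.** *Let $U$ be a distribution on $\mathcal A\subseteq\mathcal X^n$ with all atoms at most $\tau$. Let $\pi$ be a finite measure on $\mathcal A$, and put $b=\sum_W|\{\mathbf x_W:\mathbf x\in\mathcal A\}|$. For every $N$ there are distributions $U_1,\dots,U_N$ on $\mathcal A$ with average $\hat U$, a set $E\subseteq\mathcal A$, and a decoder, such that*
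$$\hat U_W=U_W\ \ \forall W,\qquad \pi(E)\le\pi(\mathcal A)/n,\qquad \hat U(E^c)\le n^2b\tau.$$
*In addition, we can arrange either of the following:*

*(a) the average decoding error is at most $nN\tau$;*

*(b) the average decoding error is at most $nNb\tau$, and $U_{m,W}=U_W$ for all $m$ and $W$.*

For the first step, call a random type $Q$ on $S$ *admissible* if, for every $W$, the marginal $Q_W$ has exactly the law of the type of a sample from $p_W^n$. The type of a sample from $(p^*)^n$ is one example. With $G=\sqrt n(Q-p^*)$, put
$$v_n(s)=\max_{Q\text{ admissible}}\Pr(\Phi(G)>s).$$
The next lemma is the main technical step. It shows that the exact marginal constraints lose nothing in the Gaussian limit.

**Lemma 3.** *Assume $C_{h,d}>0$ and $0<\epsilon<1$. The following hold for either subscript.*

*(a) The maximum $v_n(s)$ is attained by types with $\Pr(|G|\le n^{1/8})\to1$.*

*(b) If $s<L(\epsilon)$, then $\liminf_nv_n(s)>1-\epsilon$.*

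*(c) Suppose that $\Phi$ is positive somewhere, and that the linear forms defining $\Phi$ all vanish almost surely under some $\nu\in\Gamma$. Then $\liminf_nv_n(s)>1-\epsilon$ for some $s>0$.*

Fix any $s$ with $\liminf_n v_n(s)>1-\epsilon$, and let
$$N=\big\lfloor2^{\,nC_d+s\sqrt n-n^{1/3}}\big\rfloor.$$

**Codebook:** For each type $Q$ on $S$, apply Lemma 2(a) with $\mathcal A=\mathcal T_Q$, with $U$ uniform, and with $\pi$ the restriction of $p^n$. Here $\tau=2^{-r_d(Q)}$ and $b\tau=2^{-r_{h,d}(Q)}$. This gives distributions $U^Q_m$, a set $E_Q$ and a decoder.

**Encoding:** Alice draws $Q$ as in Lemma 3(a), independently of her message $m$. She sends a sample from $U_m^Q$.

**Decoding:** Bob declares Alice active if $\mathbf X\in\bigcup_QE_Q$. He applies the decoder that belongs to the type of $\mathbf X$.

**Deniability:** By permutation symmetry, the uniform law on $\mathcal T_Q$ projects to the uniform law on $\mathcal T_{Q_W}$. Given $Q$, Willie's observation is therefore uniform on $\mathcal T_{Q_W}$. Admissibility now gives $\hat P_W=p_W^n$ exactly.

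**Reliability:** The false alarm probability is at most $\sum_Qp^n(\mathcal T_Q)/n\le1/n$. When $|G|\le n^{1/8}$, equation (2) gives, for both subscripts,
$$r(Q)=nC+\sqrt n\,\Phi(G)+O(n^{1/4}).\tag{4}$$
The sets outside $\mathfrak W^*$ do not appear in (4), because their type classes are exponentially smaller than those of the sets in $\mathfrak W^*$.

Since $C_{h,d}>0$, the bound $n^22^{-r_{h,d}(Q)}$ on missed detection tends to zero uniformly over these types. If also $\Phi_d(G)>s$, the decoding error is at most
$$nN2^{-r_d(Q)}\le n\,2^{-n^{1/3}+O(n^{1/4})}\to0.$$
Thus $P_e\le1-v_n(s)+o(1)<\epsilon$ for large $n$. By Lemma 3(b), every $s<L_d(\epsilon)$ may be used. This proves Theorem 1. ∎

## V. Deniable and Hidable Encoders

### A. Main Result for Deniable and Hidable Communication

**Theorem 2.** *Assume $C_{h,d}>0$ and $0<\epsilon<1$. The largest number $N_{h,d}(n,\epsilon)$ of messages in a perfectly deniable and perfectly hidable scheme with $P_e\le\epsilon$ satisfies*
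$$\log N_{h,d}(n,\epsilon)=nC_{h,d}+\sqrt n\,L_{h,d}(\epsilon)+o(\sqrt n).$$
*The expansion is unchanged if we allow $\epsilon_d$ as in Theorem 1 and any $\epsilon_h\le1$.*

### B. Converse

Fix a type $Q$, and choose $W$ to maximize $|\mathcal T_{Q_W}|$. Hidability gives
$$P_m(\mathbf x)\le P_{m,W}(\mathbf x_W)\le2\hat P_W(\mathbf x_W).$$
Each sequence in $\mathcal T_{Q_W}$ has $|\mathcal T_Q|/|\mathcal T_{Q_W}|$ extensions in $\mathcal T_Q$. Hence
$$\Pr(\hat M=M,\ \mathbf X\in\mathcal T_Q)\le\frac{2|\mathcal T_Q|}{N|\mathcal T_{Q_W}|}\le2|\mathfrak W|\,\frac{2^{r_{h,d}(Q)}}N.$$
This is (3) with the subscript $h,d$, up to a constant factor. The rest of Section IV-B applies unchanged.

### C. Achievability

**Encoding:** Use the scheme of Section IV-C with $C_{h,d}$ and $\Phi_{h,d}$ in place of $C_d$ and $\Phi_d$, and with Lemma 2(b) in place of Lemma 2(a).

**Hidability and Deniability:** Given both $Q$ and $m$, Willie's observation is uniform on $\mathcal T_{Q_W}$. Since $Q$ is admissible and independent of the message, $P_{m,W}=p_W^n$ for all $m$ and $W$.

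**Reliability:** The two detection errors are bounded as before. The decoding error given $Q$ is at most $nN2^{-r_{h,d}(Q)}$, so (4) again gives $P_e\le1-v_n(s)+o(1)$. Lemma 3(b) completes the proof of Theorem 2. ∎

### D. Communication at Capacity

Call a scheme *perfect* if it is perfectly deniable and, for the subscript $h,d$, also perfectly hidable.

**Corollary 1.** *Fix either subscript. Assume that $C_{h,d}>0$ and that $\Phi$ is positive somewhere (for $\Phi_d$, this means that $p^*$ is not uniform on $S$). The following are equivalent.*

1. *There are perfect schemes with $\log N\ge nC$ and $P_e\to0$.*
2. *There is a positive semidefinite operator $\Sigma$ on $V$ such that $\Pi_W\Sigma\Pi_W=\Pi_W$ for all $W$, and the linear forms defining $\Phi$ vanish on its range.*
3. *$L(\epsilon)>0$ for every $\epsilon\in(0,1)$.*

*Proof.* Assume 1. The converses give $L(\epsilon)\ge0$ for all $\epsilon$, so there are $\nu_j\in\Gamma$ with $\nu_j(\Phi\ge-1/j)\ge1-1/j$. Their projections onto $K^\perp$ lie in $\Gamma$ and are tight. A limit $\nu\in\Gamma$ of these projections has finite second moments and satisfies $\Phi\ge0$ almost surely. Each form defining $\Phi$ is a linear function of $(\Pi_Wg)_W$, so it has mean zero. Being almost surely nonnegative, it vanishes almost surely. The second-moment operator of $\nu$ therefore satisfies 2.

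Assume 2. Lemma 3(c) applies to $\nu=\mathcal N(0,\Sigma)$. Our construction then achieves a second-order rate $s>0$, and the converse gives $L(\epsilon)\ge s$. This is 3.

Finally, 3 implies 1 by Theorems 1 and 2, on letting $\epsilon$ decrease slowly with $n$. ∎

*Remark 2.* The converses in [1] are worded to include rates equal to the capacity. Appendix A gives networks that satisfy condition 2, so in general those converses hold only strictly above the capacity.

## VI. Innocent Traffic with Memory

### A. Main Result for Ergodic Traffic

Now let the innocent traffic be a stationary ergodic process on $\mathcal X$. Its $n$-letter law replaces $p^n$ in Section III. Let $\mathcal J$ be the set of stationary processes that agree with it in law on every $W\in\mathfrak W$. Let $h^*$ be the largest entropy rate in $\mathcal J$, let $h_W$ be the innocent entropy rate on $W$, and put $\bar h=\max_Wh_W$.

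**Theorem 3.** *Assume $h^*>\bar h$. Every rate below $h^*$ is achievable with $P_e\to0$ and perfect deniability. Every rate below $h^*-\bar h$ is achievable with perfect hidability as well. Neither threshold can be exceeded with $P_e\to0$, even if we require only $\epsilon_d\to0$ and, for the second, $\epsilon_h\le1$.*

We use the standard fact that the entropy rate is affine and upper semicontinuous on the compact set of stationary laws.

### B. Converse

Concatenate independent copies of $\mathbf X\sim\hat P$, and apply a uniform random shift. The result is stationary and has entropy rate $H(\mathbf X)/n$. Its $k$-letter law on $W$ is within $\epsilon_d+k/n$ of the innocent one. All limit points as $n\to\infty$ therefore lie in $\mathcal J$, and $H(\mathbf X)\le nh^*+o(n)$. Continuity of entropy in total variation gives $H(\mathbf X_W)=nh_W+o(n)$.

By Fano's inequality, $(1-P_e)\log N\le I(M;\mathbf X)+1$. The first bound follows from $I(M;\mathbf X)\le H(\mathbf X)$. Hidability gives $I(M;\mathbf X_W)\le\log(1+\epsilon_h)\le1$. Hence $I(M;\mathbf X)\le1+H(\mathbf X)-H(\mathbf X_W)$, which gives the second bound.

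### C. Achievability

Let $P^*$ be an extreme point of the compact convex set of entropy maximizers in $\mathcal J$. Suppose $P^*$ is a proper mixture of two stationary laws. Both lie in $\mathcal J$, because the innocent process on each $W$ is ergodic. Both are maximizers, by affinity, so both equal $P^*$. Thus $P^*$ is ergodic.

Fix a small $\eta>0$ and define
$$\mathcal A=\big\{\mathbf x:\ P^*(\mathbf x)\le2^{-n(h^*-\eta)},\ \ P_W^*(\mathbf x_W)\ge2^{-n(\bar h+\eta)}\ \ \forall W\big\}.$$
By the Shannon–McMillan theorem, $P^*(\mathcal A)\to1$. Apply Lemma 2 with $U=P^*(\cdot\mid\mathcal A)$ and with $\pi$ the innocent law restricted to $\mathcal A$. For large $n$ we may take $\tau=2^{1-n(h^*-\eta)}$, and we have $b\le|\mathfrak W|2^{n(\bar h+\eta)}$.

With probability $P^*(\mathcal A)$, Alice sends a sample from $U_m$. Otherwise she sends a sample from $P^*(\cdot\mid\mathcal A^c)$. Bob declares her active on $E$. The scheme is perfectly deniable, and in case (b) it is perfectly hidable. Its error probability is at most
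$$1/n+2P^*(\mathcal A^c)+n^2b\tau,$$
plus $nN\tau$ in case (a) or $nNb\tau$ in case (b). At the stated rates this tends to zero if $\eta$ is small enough. ∎

## VII. Conclusion

For i.i.d. traffic with positive hidable capacity, we found the second-order rates of perfectly deniable communication, with and without perfect hidability. We also extended the first-order capacities to ergodic traffic with $h^*>\bar h$. The Gaussian problem (1) does not depend on the block-length, but we have closed forms for it only in special cases. We have not determined the order of the $o(\sqrt n)$ remainder.

## Appendix A. Examples of the Second-Order Term

**Comparison with i.i.d. types.** Let $\sigma_*^2$ be the variance of $\log p^*(X)$ for $X\sim p^*$. Suppose the law of Alice's type approaches, in total variation, that of a sample from $(p^*)^n$. Then $\ell$ has the law $\mathcal N(0,\sigma_*^2)$ under the limit $\nu$ of Section IV-B, so her second-order rate is at most $\sigma_*z_\epsilon$.

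If $p^*(a)$ depends on $a\in S$ only through $a_W$ for some $W$, then $\ell$ is a function of $\Pi_Wg$, and $L_d(\epsilon)=\sigma_*z_\epsilon$. *In every other case, $L_d(\epsilon)>\sigma_*z_\epsilon$ for all $\epsilon$.*

To see this, choose $k_W\in K_W$ with $\ell(k_W)=1$. Put $\mathsf D=\prod_W\partial_{k_W}$ and $s=\sigma_*z_\epsilon$. The distribution $\mathsf D\mathbf 1_{\{\ell>s\}}$ is nonzero, so $\int_{\ell>s}\mathsf D\varphi>0$ for some smooth compactly supported $\varphi$. The function $\mathsf D\varphi$ integrates to zero along every translate of every $K_W$. For small $\eta>0$, the density $\gamma+\eta\mathsf D\varphi$ therefore lies in $\Gamma$, and it gives $\{\ell>s\}$ probability greater than $1-\epsilon$. Hence $L_d(\epsilon)>s$.

**Disjoint tapped sets.** Let $\mathfrak W$ consist of disjoint sets $W_1,\dots,W_k$. Then $p^*$ is the product of the $p_{W_i}$ and the uniform law on the untapped links. Put $Z_i=-\sum_ag(a)\log p_{W_i}(a_{W_i})$. Under every $\nu\in\Gamma$ we have $Z_i\sim\mathcal N(0,\sigma_i^2)$, where $\sigma_i^2$ is the variance of $\log p_{W_i}(X_{W_i})$. The projections $\Pi_{W_i}$ have orthogonal ranges, so every coupling of the $Z_i$ occurs in $\Gamma$. Moreover,
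$$\Phi_d=\sum_iZ_i,\qquad\Phi_{h,d}=\sum_iZ_i-\max_{i:\,W_i\in\mathfrak W^*}Z_i.$$

For $\Phi_d$, condition 2 of Corollary 1 becomes the known mixability condition $2\max_i\sigma_i\le\sum_i\sigma_i$ [11]. Necessity is the triangle inequality in $L^2$. For sufficiency, close a planar polygon with side lengths $\sigma_i$, and take the inner products of its sides with one standard Gaussian vector.

**Two equal links.** Let $k=2$ and $\sigma_1=\sigma_2=\sigma>0$. A special case of [10] gives
$$L_d(\epsilon)=2\sigma z_{(1+\epsilon)/2}>0,$$
whereas i.i.d. types give at most $\sqrt2\,\sigma z_\epsilon$.

Here is the short proof. For $z\ge0$, the union bound gives $\Pr(Z_1+Z_2\ge2z)\le2\Pr(Z_1\ge z)$. Let $f$ be the density of $Z_1$. The subdensity $\min\{f(x),f(2z-x)\}$ is symmetric about $z$ and has mass $2\Pr(Z_1\ge z)$. Setting $Z_2=2z-Z_1$ on this part, and coupling the remainders arbitrarily, attains the bound.

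The toy example has $\sigma=\frac{\sqrt3}4\log3\approx0.686$. There $\Phi_{h,d}=\min(Z_1,Z_2)$, so $L_{h,d}(\epsilon)=\sigma z_\epsilon$, attained by $Z_1=Z_2$. Now add a third link with uniform innocent bits, which Willie may tap instead. Then $\Phi_{h,d}=Z_1+Z_2$ and $L_{h,d}(\epsilon)=2\sigma z_{(1+\epsilon)/2}>0$. On this network the hidable capacity itself is achievable.

## Appendix B. Proofs of Lemmas

### A. Proof of Lemma 1

Let $J$ be the number of letters of $\mathbf X$ outside $S$. We first show that $J=o_P(\sqrt n/\log n)$. This is trivial if $S=\mathcal X$, so assume $\epsilon_d\le1/\log^2n$.

We have $\max_{q\in\mathcal P}q(S^c)=0$. By linear programming duality, there are functions $e_W$ whose means under $p_W$ sum to zero, with
$$\sum_We_W(a_W)\ge\mathbf 1\{a\notin S\}\qquad\text{for all }a\in\mathcal X.$$
After subtracting constants, each $e_W$ has mean zero. Let $Y_W$ be the sum of $e_W$ over the letters of $\mathbf X_W$, so that $J\le\sum_WY_W$. Let $Y_W'$ be $Y_W$ clipped to $[-B,B]$, where $B=\sqrt{n\log n}$.

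Under $p^n$, Hoeffding's inequality gives $\Pr(|Y_W|>B)\le2n^{-c}$ for some $c>0$. Cauchy–Schwarz then gives $|\mathbb EY_W'|=O(n^{(1-c)/2})$. Passing to $\hat P$ changes these two quantities by at most $\epsilon_d$ and $2B\epsilon_d$, respectively. Let $A$ be the event that no $Y_W$ is clipped. Then $\hat P(A)\to1$, and
$$\mathbb E[J\mathbf 1_A]\le\sum_W\mathbb EY_W'+|\mathfrak W|B\,\hat P(A^c)=O\big(\sqrt n/\log^{3/2}n\big).$$
Markov's inequality proves the claim.

Replace each letter outside $S$ by a fixed letter of $S$, and let $Q'$ be the new type. One replacement changes the size of a type class by a factor of at most $n$. Hence $|r(Q)-r(Q')|\le2J\log n=o_P(\sqrt n)$.

Let $G_n$ be the projection of $\sqrt n(Q'-p^*)$ onto $K^\perp$. This projection changes neither $\Phi$ nor any $\Pi_Wg$. By the central limit theorem, deniability and the bound on $J$, each $\Pi_WG_n$ converges in law to $\Pi_Wg$ with $g\sim\gamma$. So $G_n$ is tight, and its limit laws lie in $\Gamma$.

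Finally, apply (2) to $Q'$. The term $-nD(Q'\|p^*)$ is nonpositive, and $nD(Q'_W\|p_W)$ is bounded in probability. This gives the stated inequality. ∎

### B. Proof of Lemma 2

Let $u$ be a distribution with finite support $\mathcal B$, and let $\mathsf A:\mathbb R^{\mathcal B}\to\mathbb R^j$ be linear. Consider the nonnegative vectors $u_1,\dots,u_k$ with
$$\sum_iu_i=u,\qquad \mathsf Au_i=\mathsf Au/k\quad(1\le i\le k).$$
They form a nonempty polytope with $|\mathcal B|+kj$ equality constraints. A vertex has at most $|\mathcal B|+kj$ positive entries, and every point of $\mathcal B$ accounts for at least one of them. At a vertex, therefore, at most $kj$ points are *shared*, meaning that they lie in the support of more than one $u_i$.

Apply this to $u=U$, with $k=n$ and with $\mathsf A$ the map to all $W$-marginals. The sets of unshared points in the supports of the $n$ parts are disjoint. One of them, $E$, belonging say to $u_1$, has $\pi(E)\le\pi(\mathcal A)/n$. Put $\hat U=nu_1$. It has the marginals of $U$, and its atoms are at most $n\tau$. Outside $E$ it is supported on at most $nb$ points, so $\hat U(E^c)\le n^2b\tau$.

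Apply the same fact to $u=\hat U$ with $k=N$, and let $U_m$ be $N$ times the $m$-th part. For (a), let $\mathsf A$ be the total mass, so that $j=1$. For (b), let $\mathsf A$ be the map to all marginals, so that $j=b$. Every unshared point identifies its message, and the shared points have $\hat U$-mass at most $Nj\cdot n\tau$. ∎

### C. Two Auxiliary Lemmas

Put $d=\dim V$ and $\Lambda=V\cap\mathbb Z^S$. The subspaces $K_W$ and $K$ are defined by integer equations, so they are spanned by their points in $\Lambda$.

Let $\mathcal R$ be the polynomial ring of constant-coefficient differential operators on $V$. Let $I_W$ be the ideal generated by the directional derivatives $\partial_k$ with $k\in K_W$, and put $I=\bigcap_WI_W$. These ideals are homogeneous. We write $IF=0$ if $\mathsf DF=0$ for all $\mathsf D\in I$.

We use the following theorem of Ehrenpreis, Malgrange and Palamodov [14, Sec. 7.6]. *Let $\Omega\subseteq V$ be open and convex, and let $\mathsf A$ be a finite matrix over $\mathcal R$.*

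*(E1) If $h$ is a smooth vector function on $\Omega$, and $\mathsf Bh=0$ for every row $\mathsf B$ over $\mathcal R$ with $\mathsf{BA}=0$, then $\mathsf Af=h$ has a smooth solution on $\Omega$.*

*(E2) Every smooth solution of $\mathsf Af=0$ on $\Omega$ is a locally uniform limit of finite sums of exponential-polynomial solutions. These solve the system on all of $V$.*

**Lemma 4.** *Let $F\ge0$ be smooth on $V$, with $IF=0$. Suppose that, for some $0<\theta<1$, the function $F$ and each of its derivatives are $O(e^{\theta|g|^2/2})$. Then $\int F\,d\nu=\int F\,d\gamma$ for every $\nu\in\Gamma$.*

*Proof.* Consider the system
$$\sum_Wf_W=F,\qquad \partial_kf_W=0\quad(k\text{ in a basis of }K_W).\tag{5}$$
In any linear relation over $\mathcal R$ among the left sides, the multiplier of the first equation lies in every $I_W$. So by (E1), the system is solvable on a convex open set whenever $IF=0$ there. On $V$, or on a ball centered at $0$, a solution satisfies $f_W(g)=f_W(\Pi_Wg)$.

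Let $\Omega$ be the open unit ball, and fix $\rho<1$ with $\rho^2>\theta$. Summation maps the Fréchet space of smooth tuples on $\Omega$ with $\partial_kf_W=0$ continuously onto the Fréchet space of smooth solutions of $IF=0$ on $\Omega$. By the open mapping theorem, there are constants $c$ and $j$, independent of $F$, such that (5) has a solution on $\Omega$ with
$$\sup_{|g|\le\rho}|f_W(g)|\le c\,\|F\|_{C^j(\Omega)}.\tag{6}$$

Since our $F$ satisfies $IF=0$ on all of $V$, this solution represents it on a larger set:
$$F(g)=\sum_Wf_W(\Pi_Wg)\quad\text{whenever }\max_W|\Pi_Wg|<1.\tag{7}$$
Indeed, let $(\tilde f_W)$ solve (5) on $V$. By (E2), the tuple $(f_W-\tilde f_W)$ is a limit on $\Omega$ of global solutions $(h_W)$ of the homogeneous system. Each of these satisfies $\sum_Wh_W(\Pi_Wg)=0$ for all $g\in V$. Passing to the limit at the points $\Pi_Wg\in\Omega$ proves (7).

For $R\ge1$, apply (6) and (7) to $g\mapsto F(Rg)$, which $I$ also annihilates. Rescale the resulting functions, and set them to zero outside the closed ball of radius $\rho R$. We obtain functions $f_W^R$, bounded by $O(R^je^{\theta R^2/2})$, such that
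$$F=\sum_Wf^R_W\circ\Pi_W\quad\text{on }\Omega_R=\{g:\max_W|\Pi_Wg|\le\rho R\}.$$
The sum on the right has the same integral over $V$ under $\nu$ and $\gamma$. By the union bound and the marginal constraints, both laws give $\Omega_R^c$ probability $O(R^de^{-\rho^2R^2/2})$. Therefore
$$\Big|\int_{\Omega_R}F\,d\nu-\int_{\Omega_R}F\,d\gamma\Big|=O\big(R^{j+d}e^{-(\rho^2-\theta)R^2/2}\big)\to0.$$
Monotone convergence finishes the proof. ∎

The second lemma replaces the operators of $I$ by finite differences that annihilate the lattice marginals exactly.

**Lemma 5.** *Let $\mathsf D\in I$ be homogeneous of degree $k$. There is a finitely supported $c:\Lambda\to\mathbb R$ that sums to zero on every coset of every $\Lambda\cap K_W$, such that, as formal power series,*
$$\sum_\lambda c(\lambda)\exp(\partial_\lambda)=\mathsf D+(\text{terms of degree greater than }k).$$

*Proof.* Let $\mathcal L=\mathbb R[\Lambda]$ be the Laurent polynomial ring with monomials $\xi^\lambda$. Let $J_W$ be the ideal generated by the elements $\xi^\lambda-1$ with $\lambda\in\Lambda\cap K_W$. The coefficients of any element of $J_W$ sum to zero on each coset of $\Lambda\cap K_W$.

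The substitution $\xi^\lambda\mapsto\exp(\partial_\lambda)$ identifies the completion of $\mathcal L$ at $\xi=1$ with the formal power series ring $\hat{\mathcal R}$. Since $\exp(\partial_\lambda)-1$ is $\partial_\lambda$ times a unit, $J_W\hat{\mathcal R}=I_W\hat{\mathcal R}$. The completion of a Noetherian ring is flat, and flat extension preserves finite intersections of ideals [15, Thms. 8.8 and 7.4]. Hence
$$\mathsf D\in\bigcap_W\big(J_W\hat{\mathcal R}\big)=\Big(\bigcap_WJ_W\Big)\hat{\mathcal R}.$$
Write $\mathsf D$ as a finite sum $\sum_i\alpha_i\beta_i$, with $\alpha_i\in\bigcap_WJ_W$ and $\beta_i\in\hat{\mathcal R}$. Replace each $\beta_i$ by an element of $\mathcal L$ that agrees with it through degree $k$. The resulting element of $\bigcap_WJ_W$ has the required coefficients. ∎

### D. Proof of Lemma 3

Let $\mathcal G_n$ be the set of vectors $\sqrt n(Q-p^*)$, as $Q$ ranges over the types on $S$. It lies in a translate of $\Lambda/\sqrt n$. For large $n$ it contains every point of that translate with norm at most $n^{1/8}$.

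*Part (a).* Take an optimal admissible type. The component of $G$ in $K^\perp$ is bounded in probability, because each $\Pi_WG$ is. Subtract a point of $(\Lambda\cap K)/\sqrt n$ so that the component in $K$ becomes $O(n^{-1/2})$. Use the new vector if its norm is at most $n^{1/8}$, and keep $G$ otherwise. This changes neither the marginal types nor $\Phi(G)$, and proves (a).

For the other two parts, fix $s$, and pass to a subsequence on which $v_n(s)$ tends to $v=\liminf_n v_n(s)$.

*Step 1: a limit of dual solutions.* Let $\gamma_n$ be the law of $G$ under $(p^*)^n$. By linear programming duality, there is a function $F_n(g)=\sum_Wf_{n,W}(g_W)$ on $\mathcal G_n$ with
$$F_n\ge\mathbf 1_{\{\Phi>s\}},\qquad\sum_g\gamma_n(g)F_n(g)=v_n(s).$$
Let $\omega_n$ be the volume of a cell of $\Lambda/\sqrt n$, and define the measure $\kappa_n=\omega_n\sum_gF_n(g)\delta_g$. Stirling's formula gives $\gamma_n(g)=(1+o(1))\,\omega_n\gamma(g)$ uniformly on compact sets. So the $\kappa_n$ are uniformly bounded on each compact set, and a subsequence converges vaguely to a measure $\kappa\ge0$. Testing against compactly supported functions gives
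$$\kappa\ge\text{Lebesgue measure on the open set }\{\Phi>s\},\qquad\int\gamma\,d\kappa\le v.\tag{8}$$

We claim that $I\kappa=0$ as a distribution. Let $\mathsf D\in I$ be homogeneous of degree $k$, take $c$ from Lemma 5, and let $\varphi$ be smooth with compact support. By Taylor's theorem,
$$\varphi_n(g)=n^{k/2}\sum_\lambda c(\lambda)\,\varphi(g+\lambda/\sqrt n)$$
converges uniformly to $\mathsf D\varphi$, with supports in a fixed compact set.

The points of the lattice translate with a given value of $g_W$ form a coset of $(\Lambda\cap K_W)/\sqrt n$. The sum of $\varphi(g+\lambda/\sqrt n)$ over such a coset depends on $\lambda$ only modulo $\Lambda\cap K_W$. By Lemma 5, the sum of $\varphi_n$ over the coset is therefore zero. Hence $\int\varphi_n\,d\kappa_n=0$ for large $n$. In the limit $\int\mathsf D\varphi\,d\kappa=0$, which proves the claim.

*Step 2: smoothing.* For $0<t<1$, let $\phi_t$ be the centered Gaussian density on $V$ with covariance $t$ times the identity. Put
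$$u(w,t)=\int\phi_t(y-w)\,d\kappa(y).$$
We claim that, for every $\nu\in\Gamma$,
$$\nu\{g:\Phi(\sqrt t\,g+w)>s\}\ \le\ u(w,t)\ \le\ v\,t^{-d/2}\exp\frac{|w|^2}{2(1-t)}.\tag{9}$$
Completing the square gives $\phi_t(y-w)\le t^{-d/2}e^{|w|^2/(2(1-t))}\gamma(y)$. With (8), this proves the upper bound. Similar bounds on the derivatives of $\phi_t$ show that $u$ is smooth and solves $\partial_tu=\frac12\Delta u$ on $V\times(0,1)$.

For the lower bound, let $\psi_\eta$ be a smooth probability density supported in the ball of radius $\eta$. Put
$$F(g)=(\psi_\eta*\kappa)(\sqrt t\,g+w).$$
Then $F\ge0$, and $IF=0$ because $I$ is homogeneous. By (8), the $\kappa$-measure of the ball of radius $\eta$ about $y$ is $O(e^{(|y|+\eta)^2/2})$. So $F$ satisfies the growth condition of Lemma 4 for any $\theta\in(t,1)$, and
$$\int F\,d\nu=\int F\,d\gamma=(\psi_\eta*u(\cdot,t))(w).$$
If $\Phi(\sqrt t\,g+w)>s$, then (8) gives $F(g)\ge1$ for all small $\eta$. Letting $\eta\to0$ and applying Fatou's lemma proves (9).

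*Part (b).* Choose $s'>s$ and $\nu\in\Gamma$ with $\nu(\Phi\ge s')\ge1-\epsilon$. The function $\Phi$ is Lipschitz and positively homogeneous. So there are $t_0<1$ and a closed ball $B_0$ about $0$ such that $\Phi(g)\ge s'$ implies $\Phi(\sqrt t\,g+w)>s$ for all $(w,t)\in B_0\times[t_0,1)$. By (9), $u-(1-\epsilon)\ge0$ on this cylinder.

Suppose, for a contradiction, that $v\le1-\epsilon$. Then (9) gives
$$\limsup_{t\uparrow1}u(0,t)\le1-\epsilon.\tag{10}$$
We claim that $u(\cdot,t_0)=1-\epsilon$ throughout $B_0$. If not, choose a nonzero smooth bump function supported inside $B_0$ and lying between $0$ and $u(\cdot,t_0)-(1-\epsilon)$. Solve the heat equation on $B_0$ from time $t_0$, with this initial value and zero boundary values. The solution is continuous and strictly positive at $(0,1)$. By the maximum principle, it lies below $u-(1-\epsilon)$ for $t_0\le t<1$. This contradicts (10), and proves the claim.

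Now $e^{|w|^2/(2t_0)}u(w,t_0)$ is the moment generating function of the finite measure $\phi_{t_0}\kappa$, evaluated at $w/t_0$. Near $0$ it agrees with that of $(1-\epsilon)\phi_{t_0}(y)\,dy$. So $\kappa$ is $1-\epsilon$ times Lebesgue measure. This contradicts (8), because $\{\Phi>s\}$ is nonempty and open. Hence $v>1-\epsilon$.

*Part (c).* Choose $t<1$ with $t^{d/2}>1-\epsilon$. By homogeneity, there is a $w$ with $\Phi(w)>0$ so small that $t^{d/2}e^{-|w|^2/(2(1-t))}>1-\epsilon$. Take $s=\Phi(w)/2$. Under the given $\nu$, we have $\Phi(\sqrt t\,g+w)=\Phi(w)>s$ almost surely. The left side of (9) is therefore $1$, and $v>1-\epsilon$. ∎

## References

[1] S. Kadhe, S. Jaggi, M. Bakshi and A. Sprintson, "Reliable, deniable, and hidable communication over multipath networks," arXiv:1401.4451, 2014.

[2] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," in *Proc. IEEE ISIT*, 2014.

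[3] J. Song, Q. Zhang, S. Kadhe, M. Bakshi and S. Jaggi, "Stealthy communication over adversarially jammed multipath networks," arXiv:1805.03095.

[4] W. Yang, R. F. Schaefer and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," arXiv:1706.03866.

[5] M. Tahmasbi and M. R. Bloch, "First- and second-order asymptotics in covert communication," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019.

[6] Q. Zhang, L. Zhou and X. Li, "Exact second-order asymptotics for covert communication over DMCs with variational distance constraints," arXiv:2609.24675.

[7] L. Yu and V. Y. F. Tan, "Asymptotic coupling and its applications in information theory," arXiv:1712.06804.

[8] B. Rassouli, F. E. Rosas and D. Gündüz, "Data disclosure under perfect sample privacy," arXiv:1904.01711.

[9] J. K. Lenstra, D. B. Shmoys and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Programming*, vol. 46, 1990.

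[10] G. D. Makarov, "Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed," *Theory Probab. Appl.*, vol. 26, 1981; L. Rüschendorf, "Random variables with maximum sums," *Adv. Appl. Probab.*, vol. 14, 1982.

[11] B. Wang and R. Wang, "Joint mixability," *Math. Oper. Res.*, vol. 41, 2016.

[12] N. A. Gladkov, A. V. Kolesnikov and A. P. Zimin, "The multistochastic Monge–Kantorovich problem," arXiv:2008.07926.

[13] L. Yu, "Asymptotics for Strassen's optimal transport problem," arXiv:1912.02051.

[14] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*. Van Nostrand, 1966.

[15] H. Matsumura, *Commutative Ring Theory*. Cambridge University Press, 1986.
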